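# A Pathwise Convergence Proof for Anticorrelated Particle Filters in One Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We give a short proof of the theorem of Maginnis, West and Dullerud that antithetic, stratified and hybrid particle filters on the real line converge weakly, almost surely, to the optimal filter at each fixed time. The hypotheses are theirs: a Feller kernel, a bounded, continuous, strictly positive likelihood, and a fixed number of strata. Sampling by inversion composes a distribution function with a random function that does not involve the model and tends to the identity. Given this fact, convergence of the filter is deterministic.**

## I. INTRODUCTION

The conditional law of a hidden Markov signal given noisy measurements is seldom available in closed form. Particle filters, such as the bootstrap filter [3], replace it by the empirical measure of a simulated population, and each new way of simulating that population calls for a proof of consistency. Crisan and Doucet [2] give one for independent sampling. Maginnis, West and Dullerud [1] introduced antithetic, stratified and hybrid sampling into the prediction step. They proved almost sure weak convergence for a real-valued signal with a Feller kernel and a bounded, continuous, strictly positive likelihood [1, Theorem 2].

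Their proof expands the fourth moment of the sampling error for each of a countable family of test functions, combines the results in a metric for the weak topology, and invokes a composition lemma from [2]. It also needs a conditioning step, left implicit, because the estimate concerns a fixed sequence of measures while the filter samples from random ones. The shortest earlier route known to us replaces the expansion by a concentration inequality. Hoeffding's inequality is used for related filters in [7], and the Dvoretzky–Kiefer–Wolfowitz inequality in [6, Theorem 1]. That route still conditions on the past. It also needs a tail bound that is uniform over the law being sampled, since this law is random and changes with the number of particles.

We avoid both needs by studying the uniform variates that drive the sampler instead of the particles. These variates come in independent blocks with one fixed law, so the only probabilistic calculation is the sign of a derivative at zero. The proof has no moment expansion, uniform concentration inequality, conditioning or metric on measures, and it quotes no result about particle filters. When all draws are made by inversion, it also gives one null set for all models and observation records satisfying the hypotheses, and it requires no independence between sampling steps.

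The ingredients are classical. Reduction to uniform variates and the Glivenko–Cantelli grid argument are standard in the theory of empirical processes [8], and the exponential form of Markov's inequality is Chernoff's method [9]. The closest precedents in filtering come from quasi-Monte Carlo. Gerber and Chopin [4] treat a filter as a deterministic function of its driving points and deduce consistency from their discrepancy. Gerber, Chopin and Whiteley [5, Section 4.1] bound the error of an ordered, deterministic resampling step in this way. Gerber [6, Theorem 2 and Remark 4] obtains almost sure bounds for a scalar linear Gaussian model driven by scrambled sequences, without independence between steps. Our contribution is to show that this viewpoint gives the whole theorem of [1] by an elementary argument.

Section II fixes notation and describes the samplers. Section III defines the filters, proves convergence and gives an example. Section IV concludes.

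## II. PRELIMINARIES

### A. Optimal Filtering

Write $\mathcal P(\mathbb R)$ for the Borel probability measures on $\mathbb R$ and $C_b(\mathbb R)$ for the bounded continuous functions. Set $(\nu,\varphi):=\int\varphi\,\mathrm d\nu$ and $F_\nu(x):=\nu((-\infty,x])$.

The signal is a real-valued Markov chain with initial law $\mu$ and transition kernel $K$. Put $K\varphi(x):=\int\varphi(z)K(\mathrm dz|x)$. The kernel is *Feller* if it maps $C_b(\mathbb R)$ into itself. For an observation record $y_1,y_2,\dots$, let $g_t(x):=g(y_t|x)$ be the likelihood at time $t$, taken to be bounded and strictly positive. Define maps $b_t$ and $a_t$ on $\mathcal P(\mathbb R)$ by

$$
\begin{aligned}
&\text{Prediction:} & (b_t(\nu),\varphi)&=(\nu,K\varphi),\\
&\text{Update:} & (a_t(\nu),\varphi)&=(\nu,g_t\varphi)/(\nu,g_t).
\end{aligned}\tag{1}
$$

The optimal filter is given by $\pi_{0|0}=\mu$ and $\pi_{t|t}=a_t\circ b_t(\pi_{t-1|t-1})$.

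### B. Particle Filtering

A particle filter follows each map in (1) by a sampling step, which replaces the current measure $\nu$ by the empirical measure of $N$ draws. As in [1], a draw is made by evaluating

$$F_\nu^{-1}(u):=\inf\{x:F_\nu(x)\ge u\}$$

at a random $u\in(0,1)$. Since $F_\nu$ is nondecreasing and right-continuous,

$$F_\nu^{-1}(u)\le x\iff u\le F_\nu(x).\tag{2}$$

Other ways of producing the draws are covered in Section III-B.

### C. Anticorrelated Sampling

A sampling scheme is specified by the law of a *block* $(U_1,\dots,U_M)\in(0,1)^M$, with $M$ fixed. Let $A_j:=(\frac{j-1}{M},\frac jM)$. Four schemes occur in [1].

- **Independent (I):** $M=1$ and $U_1$ is uniform on $(0,1)$.
- **Antithetic (A):** $M=2$, $U_1$ is uniform on $(0,1)$, and $U_2=1-U_1$.
- **Stratified (S):** the $U_j$ are independent, with $U_j$ uniform on $A_j$.
- **Hybrid (H):** $M$ is even, the $U_j$ with $j\le M/2$ are drawn as in S, and $U_{M+1-j}=1-U_j$.

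In I and A each $U_j$ is uniform on $(0,1)$, and in S and H each $U_j$ is uniform on $A_j$. In all four cases, therefore,

$$\frac1M\sum_{j=1}^M\mathbb P(U_j\le u)=u,\qquad 0\le u\le1.\tag{3}$$

For $N=nM$, take $n$ independent blocks of scheme $\alpha$ and list their entries as $U^N_1,\dots,U^N_N$. The *empirical map* driven by these variates is

$$c^{\alpha,N}(\nu):=\frac1N\sum_{i=1}^N\delta_{F_\nu^{-1}(U^N_i)}.\tag{4}$$

In [1] the blocks of S and H are also randomly permuted, which leaves (4) unchanged. We assume nothing about the dependence between the variates used for different values of $N$.

We write $\nu_N\to\nu$ for weak convergence, meaning $(\nu_N,\varphi)\to(\nu,\varphi)$ for all $\varphi\in C_b(\mathbb R)$. This holds if and only if $F_{\nu_N}(x)\to F_\nu(x)$ at every continuity point $x$ of $F_\nu$ [10, Section 25]. By monotonicity, convergence on a dense set of points suffices.

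## III. ANTICORRELATED PARTICLE FILTERS ON THE LINE

Fix $\alpha\in\{\mathrm A,\mathrm S,\mathrm H\}$ and let $N$ run through the multiples of its block size. For each time $t$, let $c_t^{\alpha,N}$ and $c_t^{\mathrm I,N}$ be empirical maps of the form (4). The filter of [1] samples by scheme $\alpha$ at initialization and after prediction, and resamples independently after the update:

$$
\begin{aligned}
\pi^{\alpha,N}_{0|0}&=c_0^{\alpha,N}(\mu),\\
\pi^{\alpha,N}_{t|t}&=c_t^{\mathrm I,N}\circ a_t\circ c_t^{\alpha,N}\circ b_t\big(\pi^{\alpha,N}_{t-1|t-1}\big).
\end{aligned}\tag{5}
$$

Ordinarily each sampling step uses fresh variates, but we allow any dependence between steps.

### A. Almost Sure Convergence

We first show that an empirical map is eventually accurate for all input measures at once. The theorem then follows one outcome at a time.

*Lemma 1:* For $\alpha\in\{\mathrm I,\mathrm A,\mathrm S,\mathrm H\}$, almost surely,

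$$\lim_{N\to\infty}\ \sup_{\nu\in\mathcal P(\mathbb R)}\ \sup_{x\in\mathbb R}\big|F_{c^{\alpha,N}(\nu)}(x)-F_\nu(x)\big|=0.\tag{6}$$

*Proof:* Let $G_N(u)$ be the fraction of $U_1^N,\dots,U_N^N$ that are at most $u$. By (2),

$$F_{c^{\alpha,N}(\nu)}=G_N\circ F_\nu\quad\text{for every }\nu.\tag{7}$$

It therefore suffices to show that, almost surely, $G_N(u)\to u$ uniformly on $[0,1]$.

Fix $u\in[0,1]$ and $\varepsilon>0$. The difference $G_N(u)-u$ is the average of $n$ independent copies $Z_1,\dots,Z_n$ of the bounded variable $Z:=\frac1M\sum_j\mathbf 1\{U_j\le u\}-u$, which has mean zero by (3). The function $h(s):=\mathbb E\,e^{s(Z-\varepsilon)}$ does not depend on $n$ and has $h(0)=1$ and $h'(0)=-\varepsilon$. Hence $h(s)<1$ for some $s>0$, and Markov's inequality gives the summable bound

$$\mathbb P\big(G_N(u)-u\ge\varepsilon\big)=\mathbb P\big(e^{s\sum_k(Z_k-\varepsilon)}\ge1\big)\le h(s)^n.$$

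The same argument applies to $-Z$. By the Borel–Cantelli lemma, applied for all rational $u$ and $\varepsilon$, almost surely $G_N(u)\to u$ for every rational $u\in[0,1]$. As $G_N$ is nondecreasing, for every integer $m\ge1$,

$$\sup_{0\le u\le1}|G_N(u)-u|\le\max_{0\le i\le m}\big|G_N(\tfrac im)-\tfrac im\big|+\tfrac1m.$$

Let $N\to\infty$ and then $m\to\infty$. ■

*Theorem 2:* Let $\mu\in\mathcal P(\mathbb R)$, let $K$ be Feller, and let each $g_t$ be bounded, continuous and strictly positive. For $\alpha\in\{\mathrm A,\mathrm S,\mathrm H\}$, the filter (5) almost surely satisfies

$$\lim_{N\to\infty}\pi^{\alpha,N}_{t|t}=\pi_{t|t}\quad\text{weakly, for every }t\ge0.$$

The exceptional null set can be chosen to be the same for all such $\mu$, $K$ and $(g_t)$.

*Proof:* Fix an outcome for which (6) holds at each of the countably many sampling steps. These outcomes form an event of probability one that depends only on the driving variates.

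Let $\nu_N\to\nu$ be any convergent sequence. By (6) and the distribution function criterion, $c_t^{\alpha,N}(\nu_N)\to\nu$ and $c_t^{\mathrm I,N}(\nu_N)\to\nu$. By (1), $b_t(\nu_N)\to b_t(\nu)$ and $a_t(\nu_N)\to a_t(\nu)$, because $K\varphi$, $g_t\varphi$ and $g_t$ lie in $C_b(\mathbb R)$ for $\varphi\in C_b(\mathbb R)$, and $(\nu,g_t)>0$.

The constant sequence $\nu_N=\mu$ gives $\pi^{\alpha,N}_{0|0}\to\pi_{0|0}$. If $\pi^{\alpha,N}_{t-1|t-1}\to\pi_{t-1|t-1}$, then applying the four maps of (5) in turn gives

$$\pi^{\alpha,N}_{t|t}\to a_t\circ b_t(\pi_{t-1|t-1})=\pi_{t|t}.$$

The result follows by induction on $t$. ■

### B. Other Implementations

This completes the proof of [1, Theorem 2]. In practice, the independent resampling step is often carried out by a method other than inversion of $F_\nu$. That changes the sample paths of the filter but not its law for a given $N$, and the following corollary shows that almost sure convergence persists.

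*Corollary 3:* Fix a model and an observation record satisfying the hypotheses of Theorem 2, and fix $t$. Let $\bar\pi^N$ be random measures on any one probability space such that, for each $N$, $\bar\pi^N$ has the same law as $\pi^{\alpha,N}_{t|t}$. Then $\bar\pi^N\to\pi_{t|t}$ almost surely.

*Proof:* Run the filters (5) independently for different $N$. For $\varepsilon>0$ and a continuity point $x$ of $F:=F_{\pi_{t|t}}$, the events

$$E_N:=\big\{|F_{\pi^{\alpha,N}_{t|t}}(x)-F(x)|>\varepsilon\big\}$$

are independent, and by Theorem 2 almost surely only finitely many occur. The second Borel–Cantelli lemma forces $\sum_N\mathbb P(E_N)<\infty$. The corresponding events for $\bar\pi^N$ have the same probabilities, so the first Borel–Cantelli lemma gives $F_{\bar\pi^N}(x)\to F(x)$ almost surely. Apply this on a countable dense set of continuity points. ■

### C. Room Population Example

In the room model of [1], the population starts at zero and has independent Poisson increments. It is observed with an additive integer error whose probability at $z$ is proportional to $\max(1,|z|)^{-4}$. If the increments have mean $\lambda$, the model extends to real $x$ as

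$$K\varphi(x)=\sum_{m\ge0}e^{-\lambda}\frac{\lambda^m}{m!}\varphi(x+m),\qquad g_t(x)\propto\max(1,|y_t-x|)^{-4}.$$

The series converges uniformly, so $K$ is Feller, and $g_t$ is bounded, continuous and strictly positive. Theorem 2 therefore applies. Since all the measures are carried by the integers, the estimated probability of each population size converges to its Bayesian value.

One may even generate a single stream of anticorrelated blocks and a single stream of independent uniforms, and reuse their first $N$ entries at every time step. For almost every such pair of streams, the filter converges at each fixed time for every rate $\lambda$ and every observation record.

## IV. CONCLUSION

The identity (7) separates the randomness of a one dimensional particle filter from its model. For a Feller kernel and a bounded, continuous, strictly positive likelihood, convergence of the anticorrelated filters then follows from a law of large numbers for one fixed block law, together with continuity of prediction and update. The correlations within a block play no role, since only (3) is used. The argument relies on the order of the real line. It does not address the multidimensional filter proposed in [1, Section IV], and it gives neither a rate nor uniformity in time.
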